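# Weighted subtrees at no cost for voting: sharp oracle inequalities for the PAC-Bayes tree

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen and Kpotufe showed that a weighted vote over the subtrees of a fixed tree competes with the best pruning, up to logarithmic terms and a leading factor larger than the number of classes $L$. We show that a factor of order $L$ is unavoidable in their theorem. We then give a vote, equally fast to compute, whose oracle inequality has leading constant **one**. Its remainder does not depend on $L$ or on the depth or size of the initial tree, and it is optimal up to a universal constant for every subtree and every marginal distribution. The guarantee extends to fast rates under low noise. After the tree is rebalanced, the vote pays only for the label changes of its competitor, and can converge when no majority-labeled pruning does.

## 1 Introduction

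A large classification tree $T_0$ can be regularized by selecting one subtree or by letting its subtrees vote. Selection is the better understood option. For two classes, Scott and Nowak [2], building on [3], obtain leading constant one with a penalty that sums over leaves and charges each for its depth and for $\log n$. Gey [4] avoids logarithmic factors under bounded noise, with an unspecified leading constant. Xu, Ghosh and Tan [5] treat Tsybakov noise, with a leading constant above one and a logarithm per leaf. (The methods of [2, 5] also search over splits, while here $T_0$ is given.)

For aggregation, leading constant one is known under exp-concave or strongly convex losses [6, 7, 8]. Those arguments do not apply to the error of a majority vote. There the closest result is Theorem 1 of Nguyen and Kpotufe [1], whose leading constant exceeds $L$.

The obstacle is the passage from a randomly drawn subtree to the vote. The winning label may hold only a $1/L$ share of the weight, so a vote of good classifiers can be $L$ times worse than each of them. Better bounds for individual subtrees do not repair this.

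**Statistical contribution.** We analyze the vote directly. If cells carry the majority labels of the sample that defines the weights, then each change of leader along a root-to-leaf path can only reduce training error. This compares the vote to a single subtree with no loss, whatever $L$ is (Proposition 2). A deviation bound free of logarithms (Proposition 3) then yields our main result, Theorem 1. Theorem 2 goes past the benchmark of pruning, and Corollary 1 removes the logarithm from the rate in [1] while adapting to the noise.

**Algorithmic contribution.** The weights are exponential weights, read down each path only to a precision $\epsilon$. They take $O(|T_0|)$ operations, and no separate sample is needed for labeling.

**Paper Organization.** Section 2 reviews [1] and defines the vote. Sections 3 and 4 give the statistical and algorithmic results. The longer proofs are in the Appendix.

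## 2 Preliminaries

### 2.1 Classification setup

We observe an i.i.d. sample $\mathcal S=\{X_i,Y_i\}_{i=1}^n$ in $\mathcal X\times[L]$. A classifier $h$ has risk $\mathcal R(h)=\mathbb P(h(X)\ne Y)$ and excess risk $\mathcal E(h)=\mathcal R(h)-\mathcal R(h_B)$, where $h_B$ is a Bayes classifier. Its number of errors on $\mathcal S$ is $M(h)$.

Let $T_0$ be a finite partition-tree of $\mathcal X$, independent of $\mathcal S$ and treated as fixed. Every internal node has two children, and nodes are called *cells*. A *subtree* $T$ contains the root, and its leaves form a partition $\pi(T)$ of $\mathcal X$. It *splits* its internal nodes. We order the leaves of $T_0$ from left to right, and call a union of consecutive leaves a *segment*.

A set $A$ has mass $p(A)$ and contains $n_A$ sample points. It is *occupied* if $n_A\geq1$. The label $l(A)$ of an occupied cell is its most frequent label in $\mathcal S$, and other cells inherit their parent's label. The classifier $h_T$ predicts $l(A)$ on $A\in\pi(T)$. For a distribution $Q$ over subtrees, the vote is
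$$h_Q(x)=\operatorname*{argmax}_{l\in[L]}\,Q\{T:h_T(x)=l\}.$$
All ties go to the smallest label.

**Definition 1.** A cell is *active* if it is the root, or if it and its sibling are both occupied. Under inclusion the active cells form a binary tree, the *skeleton*. The two skeleton children $A',A''$ of $A$ are siblings in $T_0$, and $n_A=n_{A'}+n_{A''}$. A *reduced subtree* is the smallest subtree of $T_0$ containing a given pruning of the skeleton.

The *atoms* of a reduced subtree are its occupied leaves and, for each active $A$ that it splits, the parts of $A$ to the left and to the right of $A'\cup A''$.

A reduced subtree $T$ with $N$ occupied leaves has at most $3N$ atoms, and they partition $\mathcal X$ into segments. Any vote over reduced subtrees of $T$ is constant on each atom.

### 2.2 PAC-Bayes overview

Theorem 1 of [1] allows any labeling of cells that is fixed before seeing $\mathcal S$. For $\lambda\in(0,2)$ and $T_0$ of depth $D_0$, it uses
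$$Q^*(T)\propto\exp\Big(-\lambda M(h_T)-\lambda\sum_{A\in\pi(T)}\sqrt{2n_A\log(|T_0|/\delta)}-3D_0|\pi(T)|\Big).$$
It states that, with probability at least $1-4\delta$,
$$\mathcal E(h_{Q^*})\le\frac{L}{1-\lambda/2}\min_T\Big(\mathcal E(h_T)+\Delta^*(T)+\frac{3D_0|\pi(T)|+\log\frac{2\sqrt n}{\delta}}{\lambda n}+\sqrt{\frac{2\log(1/\delta)}n}\Big),\tag{1}$$
where $\Delta^*(T)\ge\sum_{A\in\pi(T)}\sqrt{8p(A)\log(|T_0|/\delta)/n}$. A finer analysis alone cannot remove the factor $L$.

**Proposition 1.** *For $L\ge3$ and $\lambda=1$, statement (1) becomes false if its leading factor is replaced by a constant smaller than $L-1$.*

**Choice of posterior.** We use the labels of Section 2.1. Fix $\lambda,\kappa>0$ and a *cap* $t\in[1,\infty]$. Let
$$\phi(m)=\min(\sqrt m,t),\qquad V(\pi)=\sum_{A\in\pi}\phi(n_A),\qquad V(T)=V(\pi(T)).$$
Over reduced subtrees, define
$$G(T)\propto e^{-\lambda c(T)},\qquad c(T)=M(h_T)+\kappa V(T).$$
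For $t=\infty$, these weights are close to those used without proof in the experiments of [1]. For an active cell $A$, put
$$q(A)=G(A\in\pi(T)\mid A\in T),\qquad u(A)=G(T\text{ splits }A).$$

**Definition 2.** Let $T^-$ be the reduced subtree that stops, on each skeleton path, at the first cell with $q(A)\ge\frac1{(n_A+1)(n_A+2)}$. For $\epsilon>0$, let $T_\epsilon$ be the reduced subtree that splits an active $A$ when $T^-$ does or when $u(A)\ge\epsilon$.

The posterior $Q_\epsilon$ draws $T\sim G$ and keeps only the skeleton splits that $T$ shares with $T_\epsilon$.

At any $x$, the weight of each label under $Q_\epsilon$ is within $\epsilon$ of its weight under $G$. The two votes therefore agree except at near-ties. Discarding improbable models is in the spirit of Occam's window [9].

## 3 Statistical results

### 3.1 Basic results on votes

The first result is deterministic, and replaces the step of [1] that loses the factor $L$.

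**Proposition 2** (Training error of a vote). *Let $T$ be a reduced subtree and $Q$ a distribution over reduced subtrees. Suppose every active cell $A$ split by $T$ is split with $Q$-probability greater than $n_A/(n_A+1)$. Then $M(h_Q)\le M(h_T)$.*

Let $\Lambda(\gamma)$ be the probability that the two largest class probabilities at $X$ differ by less than $\gamma$. For $\delta\in(0,1)$ and $t<\infty$, define
$$v_t(h)=\inf_{\gamma\ge1/t}\Big(\Lambda(\gamma)+\frac{\mathcal E(h)}\gamma\Big)\le1,\qquad \rho_t(h)=\frac{v_t(h)}t+\frac{t\log(e/\delta)}n.$$
Also set $\rho_\infty(h)=\sqrt{\log(e/\delta)/n}$.

**Proposition 3** (Uniform deviations). *There is a universal $C_0$ such that, for any fixed classifier $h$, the following holds with probability at least $1-\delta$. For every reduced subtree $T$ and every classifier $g$ constant on its atoms, $D=\mathcal E(g)-\mathcal E(h)$ satisfies*
$$D-\tfrac14D_+\le\frac{M(g)-M(h)+C_0V(T)}n+C_0\rho_t(h).\tag{2}$$
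*If $t=\infty$, this holds simultaneously for all binary partition-trees whose cells are segments of $T_0$.*

### 3.2 Oracle risk for trees

Let $\kappa_0=6C_0$, and define
$$\Delta_t(\pi)=\sum_{A\in\pi}\min\Big(p(A),\sqrt{\frac{p(A)}n},\frac tn\Big),\qquad \hat\epsilon=\frac{\kappa_0}\kappa\cdot\frac{\mathbb E_{T\sim G}V(T)}{V(T^-)}.$$

**Theorem 1** (Sharp oracle risk). *Let $\kappa\ge\kappa_0$ and $\lambda\kappa\ge8(1+\frac{\log n}t)$. For a universal $C$, each statement below holds with probability at least $1-2\delta$. The minima range over all subtrees $T$ of $T_0$ and all classifiers $h$ constant on the leaves of $T$.*

*(a) At precision $\hat\epsilon$,*
$$\mathcal E(h_{Q_{\hat\epsilon}})\le\min_{T,h}\Big(\mathcal E(h)+C\kappa\big[\Delta_t(\pi(T))+\rho_t(h)\big]\Big).$$

*(b) At every precision $\epsilon\in[2e^{-\lambda\kappa/2},1/2]$,*
$$\mathcal E(h_{Q_\epsilon})\le\min_{T,h}\Big(\big(1+\tfrac{\kappa_0}\kappa\big)\mathcal E(h)+C\kappa\big[\Delta_t(\pi(T))+\rho_t(h)\big]\Big).$$

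In particular, $\lambda=1$, $\kappa=\kappa_0$ and $t=\infty$ give, for a universal $C'$,
$$\mathcal E(h_{Q_{\hat\epsilon}})\le\min_{T,h}\Big(\mathcal E(h)+C'\sum_{A\in\pi(T)}\min\Big(p(A),\sqrt{\frac{p(A)}n}\Big)\Big)+C'\sqrt{\frac{\log(e/\delta)}n}.\tag{3}$$
Compared with (1), the quantities $L$, $D_0$, $\log|T_0|$ and $\log n$ have disappeared, and the competitor may use its best labels. Unlike (1), the bound also makes the regret to any fixed subtree vanish when that subtree is far from Bayes.

The precision $\hat\epsilon$ can be coarse when $G$ hesitates between subtrees of very different complexity. Part (b) shows that a vote exponentially close to $h_G$ in its label weights already has leading constant near one.

Since $\Delta_\infty\ge n^{-1/2}$, integrating (3) leaves a remainder $O(\Delta_\infty(\pi(T)))$ in expectation. This order is optimal even for a learner that is told $T$ and the marginal.

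**Proposition 4** (Lower bound). *Let $L\ge2$. Fix any marginal of $X$, any finite partition $\pi$ and any learner $\hat h$. For some law of $Y|X$ whose Bayes classifier is constant on the cells of $\pi$, we have $\mathbb E\,\mathcal E(\hat h)\ge\Delta_\infty(\pi)/14$.*

**Remark 1.** The proof gives $C_0=10^5$, so the gain in the remainder is one of order rather than of numerical value at moderate $n$. We leave open whether (b) holds at $\epsilon=0$.

### 3.3 Beyond the best pruning

A deep subtree may have many leaves but few label changes. For $h$ constant on the leaves of $T_0$, let $\pi(h)$ be its partition into maximal constant segments. By subadditivity, $\Delta_\infty(\pi(h))\le\Delta_\infty(\pi(T))$ for every $T$ representing $h$.

To pay only for $\pi(h)$, we rebalance $T_0$ using the alphabetic code of Gilbert and Moore [10]. Merge unoccupied leaves into neighboring ones, obtaining consecutive segments $B_1,\dots,B_m$ with one occupied leaf each. Put
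$$\xi_j=\big(n_{B_1}+\dots+n_{B_{j-1}}+n_{B_j}/2\big)/n.$$
The cells of the binary tree $\widetilde T_0$ are the distinct nonempty sets $\bigcup\{B_j:\xi_j\in J\}$, for dyadic intervals $J\subseteq[0,1)$.

**Theorem 2** (Paying for label changes). *Form the vote on $\widetilde T_0$, with $t=\infty$. Then both parts of Theorem 1 hold with $\Delta_\infty(\pi(h))$ in place of $\Delta_t(\pi(T))$, and with minima over all $h$ constant on the leaves of $T_0$. In particular, a competitor with $k$ label changes has $\Delta_\infty(\pi(h))\le\sqrt{(k+1)/n}$.*

For example, let $T_0$ split off $n$ leaves of mass $1/n$, one at a time. Let $L=2$, with $\mathbb P(Y=1|X)$ equal to $3/4$ on the first half of the leaves and $1/4$ on the rest.

A subtree with fewer than $n/4$ splits has excess risk at least $1/8$. Any other subtree isolates the first $n/4$ leaves. With probability tending to one, a constant fraction of those leaves hold a single point, with the non-Bayes label. So every majority-labeled pruning has excess risk $\Omega(1)$, while Theorem 2 gives $O(n^{-1/2})$.

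### 3.4 Rate of convergence

Finite caps give rates faster than $n^{-1/2}$, and a standard hold-out step selects the cap. Let $\Theta$ be the powers of two in $[1,n]$. For each $t\in\Theta$, form the vote of Theorem 1(a) with $\kappa=\kappa_0$ and $\lambda=\max(1,\frac{\log n}t)$. Let $\hat h$ be the vote with fewest errors on a second sample of size $n$.

**Assumption 1.** For some $\alpha\in(0,1]$, $\beta\ge0$ and $K\ge1$, each class probability is $\alpha$-Hölder with constant $K$, and $\Lambda(\gamma)\le K\gamma^\beta$ for all $\gamma>0$.

**Assumption 2.** For some $d>0$ and $r=n^{-1/(\alpha(2+\beta)+d)}$, some subtree has at most $Kr^{-d}$ leaves, each of diameter at most $Kr$.

**Corollary 1** (Adaptive rates). *Without these assumptions, with probability at least $1-3\delta$ and for a universal $C$,*
$$\mathcal E(\hat h)\le\min_{t\in\Theta}\min_{T,h}\Big(\mathcal E(h)+C\Big[\Delta_t(\pi(T))+\rho_t(h)+\frac{t\log|\Theta|}n\Big]\Big).$$
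*Under Assumptions 1 and 2, for $C'$ depending only on $\alpha,\beta,d,K$,*
$$\mathbb E\,\mathcal E(\hat h)\le C'n^{-\alpha(1+\beta)/(\alpha(2+\beta)+d)}.$$

The exponent is that of the lower bound of Audibert and Tsybakov [11, Theorem 4.1]. At $\beta=0$ the noise condition is void, and we obtain the minimax rate $n^{-\alpha/(2\alpha+d)}$ without the logarithm or the dependence on $L$ found in [1].

## 4 Algorithmic results

**Theorem 3** (Computing the vote). *Given the count, label and number of errors of every cell, the weights of $Q_\epsilon$ or $Q_{\hat\epsilon}$ take $O(|T_0|)$ arithmetic operations. A prediction visits one root-to-leaf path.*

*Proof.* We run the recursion of [12, 13] on the skeleton, in two passes as in [1]. Let $c(A)$ be $\kappa\phi(n_A)$ plus the number of errors of $l(A)$ in $A$.

*Bottom-up pass.* Compute $b(A)=e^{-\lambda c(A)}+b(A')b(A'')$, omitting the product at skeleton leaves. By induction, $b(A)$ sums $e^{-\lambda c}$ over the prunings rooted at $A$. Hence $q(A)=e^{-\lambda c(A)}/b(A)$, and telescoping gives
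$$G(T)=\prod_{A\text{ occupied leaf of }T}q(A)\prod_{A\text{ active, split by }T}(1-q(A)).\tag{4}$$

*Top-down pass.* Compute $u(A)=u(A_p)(1-q(A))$, where $A_p$ is the skeleton parent and $u(A_p)=1$ at the root. We then obtain $T^-$, the mean $\mathbb E_GV=\sum_Au(A_p)q(A)\phi(n_A)$, and so $\hat\epsilon$ and $T_\epsilon$.

An active cell votes for $l(A)$ with weight $u(A_p)q(A)$ if $T_\epsilon$ splits it, and with weight $u(A_p)$ if it is a leaf of $T_\epsilon$. If $A$ is split and the query lies in $A\setminus(A'\cup A'')$, the remaining weight $u(A)$ also goes to $l(A)$. ∎

The points $\xi_j$ are at least $1/n$ apart, so building $\widetilde T_0$ adds $O(|T_0|+n)$ operations.

## 5 Appendix

### 5.1 Proposition 1

Put $k=L-1$. Let $X$ be uniform on points $x_1,\dots,x_k$, and let $Y$ given $x_j$ be uniform on $[k]\setminus\{j\}$.

The tree starts with a chain $A_1\supset\dots\supset A_k$ obtained by splitting off cells of mass zero, and $A_j$ has label $j$. Below $A_k$ is a binary tree separating the points. The leaf of $x_j$ has label $j$, and the internal nodes strictly below $A_k$ have label $L$.

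Let $N_j$ count the occurrences of label $j$, and consider the event that $N_j-3D_0j$ is the same for all $j\le k$. Along a suitable arithmetic progression of $n$, Stirling's formula shows that it has probability of order $n^{-(k-1)/2}$.

On this event the subtrees stopping at $A_1,\dots,A_k$ have equal weight under $Q^*$. All other subtrees err on every sample point, so their total weight is positive and tends to zero. They break the tie at $x_j$ in favor of $j$. Thus $\mathcal E(h_{Q^*})=1/(k-1)$, which is $k$ times the excess risk of the root classifier.

For $\delta=n^{-k}$, the event eventually has probability above $4\delta$, while the remainder of (1) at the root tends to zero. ∎

### 5.2 Proposition 2

Work in the skeleton, with weights $w(A)=Q(A\text{ is a leaf})$. Let $\operatorname{lead}(A)$ be the winning label when only $A$ and its ancestors are counted. Above the root, all tallies are zero and the leader is label 1. At a skeleton leaf, the leader is the prediction of $h_Q$.

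Passing from a parent to its child $B$ raises only the tally of $l(B)$. So $\operatorname{lead}(B)$ is either the parent's leader or $l(B)$. In both cases it makes no more errors in $B$ than the parent's leader. By induction from the leaves, $h_Q$ makes no more errors in any active $A$ than the constant $\operatorname{lead}(A)$.

Call $B$ *good* if $\operatorname{lead}(B)=l(B)$. Let $A$ be an occupied leaf of $T$. We claim that every path from $A$ to a skeleton leaf contains a good cell, possibly $A$ itself.

By the hypothesis at the skeleton parent of $A$, the strict ancestors of $A$ have total weight $\omega<1/(n_A+1)$; at the root, $\omega=0$. The path carries weight $1-\omega$ and uses at most $n_A$ distinct labels. Some label therefore receives at least $(1-\omega)/n_A>\omega$.

If no cell on the path were good, the leader would never change and would receive no weight on the path. It would then win with tally at most $\omega$, a contradiction.

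So the maximal good cells within $A$ partition its sample points. In each such cell $B$, the vote makes no more errors than $l(B)$, hence no more than $l(A)$. Sum over $B$ and $A$. ∎

### 5.3 Proposition 3

We start with a standard concentration fact.

**Lemma 1.** *Let $F$ be a bounded function of i.i.d. variables $\zeta_1,\dots,\zeta_n$. Suppose $|F-F^{(i)}|\le\mathbb 1\{\zeta_i\in O\}$, where $F^{(i)}$ does not depend on $\zeta_i$. Put $\mu=n\mathbb P(\zeta_1\in O)$. Then $\operatorname{Var}F\le\mu$, and for $s\ge1$ and $y>0$,*
$$\mathbb P(F>\mathbb EF+\mu/s+sy)\le e^{-y}.$$

*Proof.* The Efron–Stein inequality gives $\operatorname{Var}F\le\sum_i\mathbb E(F-F^{(i)})^2\le\mu$.

Let $\mathbb E_i$ condition on $\zeta_1,\dots,\zeta_i$. The Doob increments of $F$ are $a_i-\mathbb E_{i-1}a_i$, where $a_i=\mathbb E_i(F-F^{(i)})$ satisfies $|a_i|\le\mathbb 1\{\zeta_i\in O\}$. Since $e^a\le1+a+a^2$ for $a\le1$,
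$$\mathbb E_{i-1}e^{a_i/s}\le\exp\big(\mathbb E_{i-1}a_i/s+\mu/(ns^2)\big).$$
Thus $\mathbb Ee^{(F-\mathbb EF)/s}\le e^{\mu/s^2}$, and Markov's inequality concludes. ∎

Assign to the leaves of $T_0$ consecutive subintervals of $[0,1)$, with lengths equal to their masses. All intervals are of the form $[a,b)$. Given $(X_i,Y_i)$, draw $U_i$ uniformly in the interval of its leaf. Then $U_i$ is uniform on $[0,1)$, the triples $\zeta_i=(U_i,X_i,Y_i)$ are i.i.d., and segments correspond to intervals.

Put $f_0=1$ and $f_l(x,y)=\mathbb 1\{y=h(x)\}-\mathbb 1\{y=l\}$ for $l\in[L]$. For an interval $I$, let $\mu_I=n|I|$ and
$$W_l(I)=n\mathbb E\big[f_l(X,Y)\mathbb 1\{U\in I\}\big]-\sum_{i:U_i\in I}f_l(X_i,Y_i),\qquad W(I)=\max_{0\le l\le L}|W_l(I)|.$$
The function $W$ is subadditive over disjoint intervals. When applying Lemma 1, we form $F^{(i)}$ by dropping the $i$-th term from all empirical sums.

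Any interval $I$ has at most two maximal dyadic subintervals $J$ of each length. Hence
$$\sum_J\sqrt{|J|}\le2\sum_{j\ge0}2^{-j/2}\sqrt{|I|}\le7\sqrt{|I|}.\tag{5}$$

**Lemma 2.** *For an interval $B$, let $\Gamma_B=\sup\sum_I\big(W(I)-49\sqrt{\mu_I}\big)$, where the supremum is over finite partitions of $B$ into intervals. Then $\mathbb E\Gamma_B\le0$.*

*Proof.* For $l\ge1$ write $W_l(I)=a-b_l$, following the two terms of $f_l$. Each of $\mathbb EW_0(I)^2$, $\mathbb Ea^2$ and $\sum_l\mathbb Eb_l^2$ is at most $\mu_I$. Since $W(I)^2\le W_0(I)^2+2a^2+2\sum_lb_l^2$, we get
$$\mathbb EW(I)\le3\sqrt{\mu_I}.\tag{6}$$

Let $\Gamma^j_I$ be the maximum of $\sum_J(W(J)-7\sqrt{\mu_J})$ over partitions of $I$ made by at most $j$ rounds of bisection. We show by induction that $\mathbb E\Gamma_I^j\le-3\sqrt{\mu_I}$. The case $j=0$ follows from (6).

With $I',I''$ the halves of $I$, we have $\Gamma_I^{j+1}=\max(F_1,F_2)$, where
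$$F_1=W(I)-7\sqrt{\mu_I},\qquad F_2=\Gamma^j_{I'}+\Gamma^j_{I''}.$$
Both means are at most $-4\sqrt{\mu_I}$, because $3\sqrt2>4$. Both variances are at most $\mu_I$, by Lemma 1. Therefore
$$\mathbb E\max(F_1,F_2)\le-4\sqrt{\mu_I}+\tfrac12\mathbb E\big|(F_1-\mathbb EF_1)-(F_2-\mathbb EF_2)\big|\le-3\sqrt{\mu_I}.$$

In the definition of $\Gamma_B$ we may restrict to breakpoints that are dyadic relative to $B$. Indeed, moving a breakpoint slightly to the left preserves empirical sums and changes expectations continuously. Subadditivity and (5) then give $\Gamma_B\le\sup_j\Gamma_B^j$. Monotone convergence concludes. ∎

The *cut point* of an internal node is the common endpoint of its children's intervals. Given a partition of $[0,1)$ into intervals, called *blocks*, say that $T$ *opens* a block if the block contains the cut point of a node split by $T$.

**Lemma 3.** *As $T$ ranges over subtrees of $T_0$, the set of open blocks takes at most $4^k$ values of size $k$.*

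*Proof.* If two nodes have cut points in an interval, so does their lowest common ancestor. Hence, among the nodes with cut points in a range of consecutive blocks, one is an ancestor of all the others. Its block is open whenever any block of the range is open.

Starting from the full range, make that block the root of a binary tree. Recurse on the ranges to its left and right, discarding ranges with no cut point. Every set of open blocks is ancestor-closed in the resulting tree. The number of such sets of size $k$ is at most the $k$-th Catalan number, which is at most $4^k$. ∎

**Proof of Proposition 3.** Write $z=\log(e/\delta)\ge1$, $V=V(T)$ and
$$\Xi=nD-\big(M(g)-M(h)\big).$$
For any partition into intervals on which $g$ is constant, $\Xi=\sum_IW_{g(I)}(I)$. There are at most $3V$ atoms, since each occupied leaf contributes at least one to $V$. Also $|\mu_I-n_I|\le W(I)$, so
$$\sqrt{\mu_I}\le\sqrt{n_I}+\sqrt{W(I)}\le\sqrt{n_I}+W(I)/212+53.\tag{7}$$

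*The case $t=\infty$.* We may assume $z\le n$, as (2) is otherwise trivial. By Lemmas 1 and 2, $\Gamma_{[0,1)}\le2\sqrt{nz}$ with probability at least $1-\delta$. Summing (7) over the atoms gives
$$\sum_IW(I)\le49\Big(160V+\frac1{212}\sum_IW(I)\Big)+2\sqrt{nz}.$$
Thus $\Xi\le\sum_IW(I)\le11000V+3\sqrt{nz}$, which implies (2). The event depends on the tree only through its ordered leaves, which proves the last assertion.

*The case $t<\infty$.* Put $s=212t$. Cut $[0,1)$ into blocks of length $s^2/n$, the last possibly shorter. A set of $k$ open blocks leaves at most $k+1$ maximal complementary intervals, called *stretches*. For a stretch $H$, let $l_H$ maximize $\mathbb P(U\in H,h(X)=l)$.

A *pattern* $\sigma$ consists of a possible set of open blocks and a choice of *flagged* stretches. Define
$$F'_\sigma=\sum_{B\text{ open}}\Gamma_B,\qquad F_\sigma=F'_\sigma+\sum_{H\text{ flagged}}\big(W(H)-3\sqrt{\mu_H}\big)+\sum_{H\text{ unflagged}}W_{l_H}(H).$$
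Both have nonpositive mean. Lemma 1 applies to $F'_\sigma$ with $\mu\le ks^2$, and to $F_\sigma$ with $\mu\le ks^2+m_\sigma$, where
$$m_\sigma=\sum_{H\text{ flagged}}\mu_H+\sum_{H\text{ unflagged}}n\mathbb P(U\in H,h(X)\ne l_H).$$
By Lemma 3, at most $3\cdot8^k$ of these variables have $k$ open blocks. Take $y=z+3(k+1)$, and note that $\sum_{k\ge0}3\cdot8^ke^{-3(k+1)}<1$. So with probability at least $1-\delta$, for all patterns,
$$F'_\sigma\le(4k+3+z)s,\qquad F_\sigma\le(4k+3+z)s+m_\sigma/s.\tag{8}$$

Now take any $T$ and $g$, and let $\nu=\mathbb P(g(X)\ne h(X))$. Use the $k$ blocks that $T$ opens. Each stretch lies within one leaf of $T$, so $g$ is constant on it. Flag $H$ if that label differs from $l_H$. Then $g\ne h$ on at least half the mass of each flagged stretch, and therefore $m_\sigma\le2n\nu$.

Let $\mathcal I$ consist of the nonempty intersections of atoms with open blocks, and put $\Sigma=\sum_{I\in\mathcal I}\sqrt{\mu_I}$. We have $|\mathcal I|\le3V+k$. Each open block of full length contributes at least $s$ to $\Sigma$, so $ks\le\Sigma+s$. Using (8) and $3\sqrt{\mu_H}\le3s+\mu_H/s$,
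$$\sum_{I\in\mathcal I}W(I)\le49\Sigma+F'_\sigma\le53\Sigma+8sz,\tag{9}$$
$$\Xi\le49\Sigma+F_\sigma+\sum_{H\text{ flagged}}3\sqrt{\mu_H}\le56\Sigma+14sz+4n\nu/s.\tag{10}$$

It remains to bound $\Sigma$. For $I\in\mathcal I$ we have $\mu_I\le s^2$, so (7) holds with $\min(\sqrt{n_I},s)$ in place of $\sqrt{n_I}$. An open block that meets a leaf of $T$ contains one of that leaf's endpoints, so each leaf meets at most two open blocks. Hence $\sum_{\mathcal I}\min(\sqrt{n_I},s)\le424V$.

Summing (7), and using (9) and $53k\le(\Sigma+s)/4$, gives
$$\Sigma\le424V+\frac{53\Sigma+8sz}{212}+159V+\frac{\Sigma+s}4.$$
So $\Sigma\le1166V+sz$, and (10) yields $\Xi\le10^5(V+tz)+n\nu/(4t)$.

Finally, wherever $g\ne h$, one of them differs from $h_B$. Thus $\nu\le\Lambda(\gamma)+(2\mathcal E(h)+D)/\gamma$ for every $\gamma>0$. Optimizing over $\gamma\ge1/t$,
$$\frac{\mathbb P(g(X)\ne h(X))}{4t}\le\frac{v_t(h)}{2t}+\frac{D_+}4.\tag{11}$$
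This proves (2) with $C_0=10^5$. ∎

### 5.4 Theorem 1

Fix a pair $(T,h)$ attaining the relevant minimum; it does not depend on $\mathcal S$. Put $\pi=\pi(T)$, and let $c_*$ be the least cost of a reduced subtree. We may assume $\log(e/\delta)\le n$, since otherwise the bounds are trivial.

*The competitor.* Replace each occupied leaf of $T$ by its largest ancestor holding the same sample points. These cells define a reduced subtree. Majority labels minimize training error, so
$$c_*\le M(h)+14\kappa V(\pi).\tag{12}$$
(The factor 14 leaves room for Theorem 2.)

We use the self-bounding inequality [14, Theorem 6.12]: if $0\le F-F^{(i)}\le1$ and $\sum_i(F-F^{(i)})\le F$, then $\log\mathbb Ee^F\le(e-1)\mathbb EF$. It applies to $F=V(\pi)$, because $\phi$ is concave and nondecreasing with $\phi(0)=0$ and $\phi(1)=1$.

Moreover, $\mathbb E\phi(n_A)\le\min(np(A),\sqrt{np(A)},t)$. So with probability at least $1-\delta$,
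$$V(\pi)\le2n\Delta_t(\pi)+\log(1/\delta).$$
Work on this event and that of Proposition 3. Then
$$R:=14\kappa V(\pi)/n+C_0\rho_t(h)\le28\kappa\big[\Delta_t(\pi)+\rho_t(h)\big].$$

*Training error of the vote.* The normalizing constant of $G$ is at least $e^{-\lambda c_*}$. Every reduced subtree $T'$ therefore satisfies
$$c(T')\le c_*+\lambda^{-1}\log\big(1/G(T')\big).\tag{13}$$
Active cells split by $T^-$ have $q(A)<1/12$, and are fewer than its occupied leaves. Summing over those leaves, (4) gives
$$\log\frac1{G(T^-)}\le\sum_A\log\Big(\tfrac{12}{11}(n_A+1)(n_A+2)\Big)\le\sum_A(2+2\log n_A)\le4\Big(1+\frac{\log n}t\Big)V(T^-).$$
The right side is at most $\lambda\kappa V(T^-)/2$.

Counts strictly decrease along skeleton paths. So if $T^-$ splits an active $A$,
$$1-u(A)<\sum_{m\ge n_A}\frac1{(m+1)(m+2)}=\frac1{n_A+1}.$$
Such a cell is split with the same probability under $Q_\epsilon$ as under $G$. Proposition 2 and (13) now give, for every $\epsilon>0$,
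$$M(h_{Q_\epsilon})\le M(h_{T^-})\le c_*-\tfrac\kappa2V(T^-).\tag{14}$$

*Part (a).* Splitting an active $A$ adds $d_A=\phi(n_{A'})+\phi(n_{A''})-\phi(n_A)\ge0$ to $V$. Hence $\mathbb E_GV=\phi(n)+\sum_Au(A)d_A$, and
$$V(T_{\hat\epsilon})\le V(T^-)+\frac{\mathbb E_GV}{\hat\epsilon}\le\frac{2\kappa}{\kappa_0}V(T^-).$$
So $C_0V(T_{\hat\epsilon})\le\kappa V(T^-)/3$. Apply (2) to the vote, which is constant on the atoms of $T_{\hat\epsilon}$. With (14) and (12), we get $D-D_+/4\le R$, and thus $D\le4R/3$.

*Part (b).* Let $T'$ stop at the first active cell on each path with $1-q(A)<\epsilon$. Then $T_\epsilon$ is a subtree of $T'$. If $T'$ has $N$ occupied leaves, (4) gives
$$G(T')\ge(\epsilon/2)^N\ge e^{-\lambda\kappa V(T')/2}.$$
By (13), $M(h_{T'})\le c_*-\kappa V(T')/2$.

Apply (2) to $h_{T'}$. Its left side is at least $-\mathcal E(h)$, and $\kappa/2-C_0\ge\kappa/3$. Therefore
$$\frac{\kappa V(T')}{3n}\le R+\mathcal E(h).$$
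Now apply (2) to the vote, again with the subtree $T'$. By (14) and (12),
$$D-\tfrac14D_+\le R+\frac{C_0V(T')}n\le R+\frac{\kappa_0}{2\kappa}\big(R+\mathcal E(h)\big).$$
Hence $D\le2R+(\kappa_0/\kappa)\mathcal E(h)$. ∎

### 5.5 Proposition 4

We use Assouad's construction. Let $\gamma_A=\frac12\min(1,(np(A))^{-1/2})$. Given signs $\sigma_A$, assign labels 1 and 2 the probabilities $(1\pm\sigma_A\gamma_A)/2$ on $A$.

Flipping $\sigma_A$ changes the law of $\mathcal S$ by Kullback–Leibler divergence
$$np(A)\gamma_A\log\frac{1+\gamma_A}{1-\gamma_A}\le4np(A)\gamma_A^2\le1.$$
By Pinsker's inequality, the total variation distance is at most $2^{-1/2}$.

Under uniform signs, $\hat h$ therefore misses the Bayes label at any $x\in A$ with probability at least $(1-2^{-1/2})/2>1/7$. Each miss costs at least $\gamma_A$. The average excess risk is at least $\frac17\sum_Ap(A)\gamma_A=\Delta_\infty(\pi)/14$. ∎

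### 5.6 Theorem 2

Proposition 3 with $t=\infty$ covers the data-dependent tree $\widetilde T_0$. The other random step in Section 5.4 concerns only the fixed partition $\pi$. So it suffices to prove (12) for $\widetilde T_0$ with $\pi=\pi(h)$.

Take an occupied $A\in\pi(h)$. Its occupied leaves correspond to consecutive indices $j$. The intervals of length $n_{B_j}/n$ centered at these $\xi_j$ tile an interval $I$ of length $n_A/n$.

Consider the maximal dyadic $J\subseteq I$ that contain some $\xi_j$. The cell of each such $J$ holds at most $4n|J|$ sample points:

- If $J$ contains several $\xi_j$, the extreme ones are separated by at least half the empirical mass of the cell.
- If $J$ contains only $\xi_j$, then $|J|\ge n_{B_j}/(4n)$. Indeed, every dyadic interval containing $\xi_j$ of length at most $n_{B_j}/(2n)$ lies in $I$.

By (5), these cells contribute at most $14\sqrt{n_A}$ to $V$. As $A$ varies, they form the leaves of a subtree $T'$ of $\widetilde T_0$. The classifier $h$ is constant on the sample points of each leaf, so $M(h_{T'})\le M(h)$. This proves (12). ∎

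### 5.7 Corollary 1

Fix a minimizing $(t,T,h)$, and let $g_0$ be the vote with cap $t$. Put $D_0=\mathcal E(g_0)-\mathcal E(h)$ and $D=\mathcal E(\hat h)-\mathcal E(h)$.

Condition on $\mathcal S$. For each candidate $g$, apply Lemma 1 to the validation errors of $g_0$ minus those of $g$, with $O=\{g\ne g_0\}$ and $s=4t$. With probability at least $1-\delta$,
$$D-D_0\le\frac{\mathbb P(\hat h(X)\ne g_0(X))}{4t}+\frac{4t\log(|\Theta|/\delta)}n.$$
By the triangle inequality and (11), the first term on the right is at most $v_t(h)/t+D_+/4+(D_0)_+/4$. Rearranging, and bounding $D_0$ by Theorem 1(a), proves the first claim.

For the rate, take the subtree of Assumption 2, and label each leaf by the Bayes label of one of its points. The resulting $h$ has conditional excess risk at most $\gamma_0=2K(Kr)^\alpha$ everywhere. It can differ from $h_B$ only where the two largest class probabilities are within $\gamma_0$. So
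$$\mathcal E(h)\le\gamma_0\Lambda(2\gamma_0)=O(r^{\alpha(1+\beta)}).$$

Choose $t\in\Theta$ within a factor two of $r^{-\alpha}$, and set $\delta=1/(2n)$. Taking $\gamma=1/t$ gives $v_t(h)/t=O(r^{\alpha(1+\beta)})$. The remaining terms are
$$O\Big(\frac{t\,(r^{-d}+\log(2n))}n\Big)=O\Big(\frac{r^{-\alpha-d}}n\Big)=O(r^{\alpha(1+\beta)}).$$
The failure event adds $O(1/n)$ to the expectation. ∎
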